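# Loss-of-Field Detection from Phasor Measurements: The Exact Cost of a Time Delay in the Fourth Order Flux-Decay Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generator that loses its field is usually disconnected by a relay that trips once the apparent impedance has stayed in a zone for $\tau$ seconds without interruption. We ask which zones and delays guarantee a trip. We use the fourth order flux-decay model with zero field voltage and no stator resistance. The terminal voltage magnitude stays in a given band, and the load angle moves arbitrarily.

Without transient saliency, the answer for every closed zone and every $\tau>0$ is given by an explicit critical disc. If the zone contains a larger concentric disc, the relay trips within an explicit time. If it misses an interior point of the critical disc, a smooth motion of period $\tau$ resets the timer forever. The critical radius can grow with the delay, which does not happen in the third order model. For mho zones, the threshold extends to transient saliency and an external reactance. For constant voltage and bounded slip, we give a sufficient margin, whose order is sharp for round rotors at small slip and delay. For textbook machine data on a stiff bus, a sustained 2 Hz oscillation of amplitude $5.7^\circ$ prevents the customary half-second element from ever tripping.

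## I. Introduction

Protection of synchronous generators must remain reliable when the network is far from steady state, including during sustained oscillations. One of the faults to be detected is loss of field, after which the machine draws its magnetizing current from the grid and may overheat or lose synchronism.

The standard detector is the offset mho relay of Mason [2], in the form recommended by Berdy [3] and the IEEE guide [4]. Its main zone is a disc in the impedance plane with offset $x_d'/2$ and diameter $x_d$. A delay of about half a second prevents trips during stable swings. These settings, and later refinements [5], [6], rest on steady-state or constant-slip loci and on simulation. Protection engineers know that an oscillating impedance can reset the timer, and some relays offer drop-out delays or integrating timers for this reason. Detectors based on state estimation have also been proposed [7]. We know of no result that says which zones and delays force a trip on every trajectory of a dynamic machine model.

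Bobtsov, Ortega, Nikolaev, Schiffer and Lorenz-Meyer [1] identified what a phasor measurement unit (PMU) sees of the fourth order model. At each instant it determines the squared norm $Y_1$ of the two internal voltages, but not how this norm is shared between the axes. In the third order model there is no such hidden direction [8]. Their observer takes the field voltage as a measured input, and a later one dispenses with it [9]. We ask a different question about the same signal: *how large can a machine with no field make $Y_1$, if it only has to do so once every $\tau$ seconds?*

In this paper we answer this question exactly and show that it decides the relay problem. The main step is to prove that no irregular sequence of timer resets achieves more than a sequence of period $\tau$. The threshold is therefore the peak-to-peak gain of the rotor circuits on $\tau$-periodic inputs, which is the maximum of a concave function of one variable.

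Gains of linear systems on periodic inputs are studied in [10], and with a prescribed period in [11]. Those results bound the response to periodic inputs, whereas we must bound recurrent peaks under arbitrary inputs. Reset instants are used in [12] to certify that an overvoltage relay does *not* trip on a finite horizon, and reachability is applied to line protection in [13]. The storage functions below are the usual ones of passivity and small-gain analysis. What is new is the estimate across a timer cycle in Lemma 2, and the resulting thresholds.

We consider a single generator. The network enters only through the terminal voltage, so the sufficient conditions hold in any multimachine system that satisfies the stated bounds.

## II. Mathematical Model and Problem Formulation

We use the model and notation of [1]:

$$
\begin{aligned}
\dot x_1&=x_2,\\
\dot x_2&=-a_0x_2+b_0(u_1-y_5),\\
\dot x_3&=-a_2x_3+b_2y_2\sin(x_1-y_1),\\
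\dot x_4&=-a_1x_4+b_1y_2\cos(x_1-y_1)+c_1u_2 .
\end{aligned}\tag{1}
$$

Here $x_1$ is the rotor angle, $x_2$ the speed deviation, $x_3=E_d'$ and $x_4=E_q'$. The inputs are the mechanical power $u_1$ and the field voltage $u_2$. The PMU gives the phase $y_1$ and magnitude $y_2$ of the terminal voltage, and the active and reactive powers $y_5$, $y_6$. All constants are positive, $x_q\le x_d$, and

$$
a_1=\frac{x_d}{x_d'T_{d0}'},\quad a_2=\frac{x_q}{x_q'T_{q0}'},\quad
g_1:=\frac{b_1}{a_1}=1-\frac{x_d'}{x_d},\quad g_2:=\frac{b_2}{a_2}=1-\frac{x_q'}{x_q}.
$$

Define the load angle $\vartheta:=x_1-y_1$ and the vectors

$$
z:=(x_4,x_3),\qquad v:=y_2(\cos\vartheta,\sin\vartheta).
$$

With zero stator resistance, the terminal phasors in the rotor frame are

$$
\mathbf V=v_1-jv_2,\qquad \mathbf I=\frac{v_2-z_2}{x_q'}-j\,\frac{z_1-v_1}{x_d'},\qquad y_5+jy_6=\mathbf V\bar{\mathbf I}.\tag{2}
$$

Unless stated otherwise we take $x_d'=x_q'=:x'$, as in [1], so that $0<g_2\le g_1<1$. We represent the apparent impedance $Z=\mathbf V/\mathbf I$ by the measurable signal

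$$
\zeta:=1+\frac{jx'}{Z}=1+\frac{x'(y_6+jy_5)}{y_2^2}=\frac{(z_1-jz_2)e^{j\vartheta}}{y_2}.\tag{3}
$$

Thus $|\zeta|^2=Y_1/y_2^2$, where $Y_1=|z|^2$ is the signal of [1, Lemma 2]. Zero current corresponds to $\zeta=1$.

**Assumption 1.** For $t\ge0$ we have $u_2=0$, the signals $y_2$ and $\vartheta$ are continuous, and $0<V_-\le y_2\le V_+$. We write $\kappa:=V_+/V_-$.

A solution of (1) that satisfies Assumption 1 is called *admissible*. Its initial state, $u_1$ and $y_1$ are otherwise free. Along it,

$$
\dot z_i=a_i(g_iv_i-z_i),\qquad i=1,2.\tag{4}
$$

A *relay* consists of a closed zone $\mathcal Z\subsetneq\mathbb C$ and a delay $\tau\ge0$. It trips at the first $t\ge\tau$ such that $\zeta(s)\in\mathcal Z$ for all $s\in[t-\tau,t]$. It is *dependable* if it trips on every admissible solution. The *inner radius* of the zone is

$$
r:=\inf\{|\zeta|:\zeta\notin\mathcal Z\}.
$$

**Problem Formulation.** Determine which relays $(\mathcal Z,\tau)$ are dependable.

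**Remark 1.** The *mho zone* $(X_1,X_2)$, with $0<X_1<X_2$, is the disc of the $Z$-plane with diameter from $-jX_1$ to $-jX_2$. In the $\zeta$-plane it is the disc with diameter $[1-x'/X_1,\,1-x'/X_2]$. The customary zone has $X_1=x_d'/2$ and $X_2=x_d+x_d'/2$.

**Remark 2.** Every solution of (4) with smooth $\vartheta$ and smooth $y_2\in[V_-,V_+]$ extends to an admissible solution. Indeed, (2) determines $y_5$, and we may take $y_1=0$, $x_1=\vartheta$ and $u_1=y_5+(\ddot\vartheta+a_0\dot\vartheta)/b_0$.

If $z$, $y_2$ and $\vartheta$ are $\tau$-periodic, we may instead take $u_1$ constant and equal to the mean of $y_5$. The second equation of (1) then has a $\tau$-periodic solution $x_2$ of zero mean. Hence $x_1$ is periodic, and we set $y_1=x_1-\vartheta$.

## III. 3rd and 4th Order Models: Where the Delay Matters

In the third order model $z_2\equiv0$, and (4) gives $\limsup|\zeta|\le\kappa g_1$. A zone with $r>\kappa g_1$ is therefore dependable with *every* delay. For $\kappa=1$, the disc $|\zeta|\le g_1$ is the mho zone

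$$
X_1=\frac{x'x_d}{2x_d-x'},\qquad X_2=x_d,
$$

and the customary zone is a slight enlargement of it.

In the fourth order model this disc need not be invariant. Take $g_1=g_2=g$, $y_2=1$ and $a_1\ne a_2$. At a point with $|z|=g$ and $z_1z_2\neq0$, the Cauchy–Schwarz inequality gives

$$
\max_\vartheta\frac12\frac{d}{dt}|z|^2=g\sqrt{a_1^2z_1^2+a_2^2z_2^2}-(a_1z_1^2+a_2z_2^2)>0 .
$$

The slow axis holds its flux while the fast axis is being charged. This is harmless if the relay has no delay, or if its timer is never reset. To show this we use

$$
W:=\frac{z_1^2}{a_1}+\frac{z_2^2}{a_2},\qquad 
\dot W=2\sum_i z_i(g_iv_i-z_i)\le\sum_ig_i^2v_i^2-|z|^2 .\tag{5}
$$

**Proposition 1.** Let Assumption 1 hold.

**P1** With $\tau=0$, the mho zone is dependable if $X_1<x'$ and $X_2>x_d$. It is not dependable if $X_1>x'$ or $X_2<x_d$.

**P2** If $r>g_1$, the total time that $\zeta$ spends in $\mathcal Z$ during $[0,t]$ is at least

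$$
\frac{(r^2-g_1^2)V_-^2\,t-W(0)}{r^2V_+^2}.
$$

*Proof.* The function $U:=\sum_iz_i^2/(2b_i)$ satisfies

$$
\dot U\le z\cdot v-\frac{|z|^2}{g_1}=\frac{y_2^2}{g_1}\Big(\frac{g_1^2}{4}-\Big|\zeta-\frac{g_1}{2}\Big|^2\Big).
$$

If $X_1<x'$ and $X_2>x_d$, the disc with diameter $[0,g_1]$ lies in the interior of the zone. Outside the zone, $\dot U$ is then bounded above by a negative constant. Since $U\ge0$, the zone is reached.

For the converse take $y_2$ constant. If $X_2<x_d$, the equilibrium with $\vartheta=0$ has $\zeta=g_1\notin\mathcal Z$. If $X_1>x'$, then $0\notin\mathcal Z$. The periodic response to $\vartheta=\omega t$ tends uniformly to zero as $\omega\to\infty$, so it avoids $\mathcal Z$ for large $\omega$. This proves **P1**.

By (5),

$$
\dot W\le y_2^2(g_1^2-|\zeta|^2)\le-(r^2-g_1^2)V_-^2+r^2V_+^2\,\mathbf 1_{\mathcal Z}(\zeta).
$$

Integration proves **P2**. ∎

## IV. Reduction to Periodic Motions

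Lemmas 1 and 2 concern (4) with arbitrary positive $a_i$ and $g_i$. For $T>0$ put

$$
S_T(c):=\int_0^Te^{-cs}ds,\qquad k_i(s):=\frac{g_ie^{-a_is}}{S_T(a_i)}\quad(0\le s\le T).
$$

On a window $[t_0,t_0+T]$, the solution of (4) satisfies

$$
z_i(t_0+T)=e^{-a_iT}z_i(t_0)+(1-e^{-a_iT})\,m_i,\qquad m_i:=\int_0^Tk_i(s)\,v_i(t_0+T-s)\,ds.\tag{6}
$$

Thus $m$ is the value at $t_0$ of the periodic solution obtained by repeating the window. Define

$$
R(\theta,T):=\int_0^T\sqrt{(1-\theta)k_1(s)^2+\theta k_2(s)^2}\,ds,\qquad 
\rho(T):=\max_{0\le\theta\le1}R(\theta,T).\tag{7}
$$

The function $R$ is smooth and concave in $\theta\in[0,1]$.

**Lemma 1.**

**C1** For a unit vector $\eta$, the maximum of $\eta\cdot m$ over inputs with $|v|\le V$ is $VR(\eta_2^2,T)$. It is attained by a continuous input with $|v|\equiv V$. In particular, the maximum of $|m|$ is $V\rho(T)$.

**C2** The function $\rho$ is nondecreasing, and $\max_ig_i\le\rho(T)\le\sqrt{g_1^2+g_2^2}$.

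*Proof.* For **C1**, apply the Cauchy–Schwarz inequality under the integral in (6). Equality holds when $v(t_0+T-s)$ has length $V$ and the direction of $(\eta_1k_1(s),\eta_2k_2(s))$.

The bounds in **C2** follow from $R(0,T)=g_1$, $R(1,T)=g_2$ and $R\le\sqrt{1-\theta}\,g_1+\sqrt\theta\,g_2$. For monotonicity, fix $\theta\in(0,1)$ and write

$$
(p_1,p_2):=(\sqrt{1-\theta}\,k_1,\sqrt\theta\,k_2)=N(\cos\varphi,\sin\varphi),\qquad 
f_i(s):=\frac{e^{a_is}-1}{e^{a_iT}-1}.
$$

Direct differentiation gives

$$
\partial_Tp_i=-\frac{a_ip_i}{e^{a_iT}-1}=-\partial_s(f_ip_i),\qquad 
\partial_s\varphi=(a_1-a_2)\sin\varphi\cos\varphi .
$$

Integrating by parts, with $f_i(0)=0$ and $f_i(T)=1$, we obtain

$$
\begin{aligned}
\partial_TR&=N(T)-\int_0^T\big[\cos\varphi\,\partial_s(f_1p_1)+\sin\varphi\,\partial_s(f_2p_2)\big]ds\\
&=(a_2-a_1)\int_0^TN\sin^2\varphi\cos^2\varphi\,(f_1-f_2)\,ds .
\end{aligned}
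$$

The ratio $(e^{as}-1)/(e^{aT}-1)$ is nonincreasing in $a$, because $\partial_a\log(e^{as}-1)=s/(1-e^{-as})$ increases with $s$. Hence $(a_2-a_1)(f_1-f_2)\ge0$ and $\partial_TR\ge0$. ∎

The next lemma is the main step. The function $W$ may increase while $z$ is inside a disc. We show that, over a complete visit shorter than $\tau$, it nevertheless decreases at the same guaranteed rate as outside.

**Lemma 2.** Let $\tau>0$ and let $v$ be continuous. Suppose that $|(g_1v_1,g_2v_2)|\le M$ at all times, and that $|m|\le M$ for every window of length at most $\tau$. Then, for every $L>M$, we have $|z|\le L$ throughout some interval of length $\tau$ contained in $[0,t^*]$, where

$$
t^*:=2\tau+\frac{\max\{|z(0)|^2,L^2\}}{\min\{a_1,a_2\}\,(L^2-M^2)}.\tag{8}
$$

By Lemma 1, the hypotheses hold with $M=V\rho(\tau)$ whenever $|v|\le V$.

*Proof.* Put $D:=L^2-M^2$. By (5),

$$
\dot W\le-D\qquad\text{whenever }|z|\ge L.\tag{9}
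$$

Now consider a window of length $T\le\tau$ with $|z|=L$ at both ends. Set $d_i:=z_i(t_0+T)^2-z_i(t_0)^2$. Then $d_2=-d_1$, so the increment of $W$ is

$$
\Delta W=d_1\Big(\frac1{a_1}-\frac1{a_2}\Big).
$$

By (6) and convexity of the square,

$$
d_i\le(1-e^{-a_iT})\big(m_i^2-z_i(t_0)^2\big).
$$

Multiply by $\phi(a_i)$, where $\phi(a):=T/(1-e^{-aT})$, and add:

$$
d_1\big[\phi(a_1)-\phi(a_2)\big]\le T\big(|m|^2-L^2\big)\le-DT .
$$

We have

$$
0<-\phi'(a)=\frac{T^2}{4\sinh^2(aT/2)}\le\frac1{a^2},
$$

so $\phi(a_1)-\phi(a_2)=\lambda(1/a_1-1/a_2)$ for some $\lambda\in(0,1]$. Therefore $\lambda\,\Delta W\le-DT<0$, and

$$
\Delta W\le-DT.\tag{10}
$$

Suppose that the claimed interval does not exist. Then the first time $t'$ with $|z(t')|\ge L$ satisfies $t'\le\tau$ and $|z(t')|=\max\{|z(0)|,L\}$. There is also $t''\in[t^*-\tau,t^*]$ with $|z(t'')|\ge L$.

The set $\{t\in(t',t''):|z(t)|<L\}$ is a countable union of disjoint open intervals. Each is shorter than $\tau$ and has $|z|=L$ at both ends. Integrate $\dot W$, using (10) on these intervals and (9) elsewhere. This gives

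$$
W(t'')\le W(t')-D(t^*-2\tau)\le0,
$$

which contradicts $|z(t'')|\ge L$. ∎

**Lemma 3.** Let $\tau>0$ and $|\zeta_0|<\kappa\rho(\tau)$. There are smooth $\tau$-periodic admissible solutions, with constant $u_1$, for which $\zeta(0)$ is arbitrarily close to $\zeta_0$.

*Proof.* First take $y_2=V_+$ and let $\vartheta$ be piecewise continuous on $[0,\tau]$. By **C1**, one choice gives $|m|=V_+\rho(\tau)$. Another gives $m=0$: let $\vartheta$ equal $0$ and $\pi$ on two subintervals that carry equal mass of $k_1$. Along the convex combinations of these two angle functions, $|m|$ varies continuously. Hence one of them has $|m|=V_-|\zeta_0|$. Choose $\vartheta_0$ such that

$$
(m_1-jm_2)e^{j\vartheta_0}=V_-\zeta_0 .
$$

Approximate this pair $(y_2,\vartheta)$ in $L^1(0,\tau)$ by smooth $\tau$-periodic pairs with

$$
V_-\le y_2\le V_+,\qquad y_2(0)=V_-,\qquad \vartheta(0)=\vartheta_0 .
$$

By (6), the initial values of the corresponding periodic solutions of (4) converge to $m$. By (3), $\zeta(0)\to\zeta_0$. Remark 2 supplies the mechanical variables. ∎

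## V. Dependability of the Delayed Relay

### A. Main result

**Proposition 2.** Consider (1) with $x_d'=x_q'$, under Assumption 1. Let $\mathcal Z$ be a closed zone with inner radius $r$, and let $\tau>0$.

**P1** If $r>\kappa\rho(\tau)$, the relay is dependable. It trips no later than the time (8), with $L=rV_-$ and $M=\rho(\tau)V_+$.

**P2** If $r<\kappa\rho(\tau)$, the relay never trips on some smooth $\tau$-periodic admissible solution with constant mechanical power.

*Proof.* In the first case $L>M$, and Lemma 2 gives an interval of length $\tau$ on which $|z|\le rV_-$. On it $|\zeta|\le r$, so $\zeta\in\mathcal Z$.

In the second case there is $\zeta_0\notin\mathcal Z$ with $|\zeta_0|<\kappa\rho(\tau)$. The complement of $\mathcal Z$ is open, so Lemma 3 gives a solution with $\zeta(n\tau)\notin\mathcal Z$ for every integer $n\ge0$. Every closed interval of length $\tau$ contains such an instant. ∎

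We do not classify the borderline case $r=\kappa\rho(\tau)$. Combining Proposition 2 with Remark 1 gives the setting rule.

**Corollary 1.** Let $\tau>0$. If $\kappa\rho(\tau)<1$, the mho relay is dependable when

$$
X_1<\frac{x'}{1+\kappa\rho(\tau)}\qquad\text{and}\qquad X_2>\frac{x'}{1-\kappa\rho(\tau)},
$$

and it is not dependable when either inequality is strictly reversed. If $\kappa\rho(\tau)\ge1$, no mho relay is dependable.

**Remark 3.** If $\kappa\rho(\tau)>1$, every dependable zone, whatever its shape, contains a neighborhood of $\zeta=1$. Such a relay also trips a healthy machine at no load.

**Remark 4.** Without delay, any offset $X_1<x'$ is allowed (Proposition 1). With any positive delay, the offset can be at most $x'/(1+g_1)$. Since $g_1$ is usually close to one, this gives a dynamic justification of the customary offset $x'/2$.

### B. Dependence on the delay

We need one elementary bound. Let $\mathrm{Var}_c$ be the variance of the probability density proportional to $e^{-cs}$ on $[0,T]$. With $\xi=cT/2$,

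$$
(\log S_T)''(c)=\mathrm{Var}_c=\frac{T^2}{4}\Big(\frac1{\xi^2}-\frac1{\sinh^2\xi}\Big)\le\frac{T^2}{12},\tag{11}
$$

where the value at $c=0$ is obtained by continuity. The inequality follows by differentiating $\coth\xi-1/\xi=\sum_{n\ge1}2\xi/(\xi^2+n^2\pi^2)$.

**Proposition 3.** Let $\tau>0$.

**P1** The delay costs nothing, that is, $\rho(\tau)=g_1$, if and only if

$$
g_2^2\,S_\tau(a_1)\,S_\tau(2a_2-a_1)\le g_1^2\,S_\tau(a_2)^2.\tag{12}
$$

This holds for all $\tau$ if $a_1=a_2$, and for small $\tau$ if $x_q<x_d$. It holds for no $\tau$ if $x_q=x_d$ and $a_1\ne a_2$.

**P2** For every real $c$,

$$
\rho(\tau)\le\max_i\,g_i\exp\big((a_i-c)^2\tau^2/24\big).
$$

*Proof.* By concavity, $\rho(\tau)=R(0,\tau)$ if and only if

$$
2\,\partial_\theta R(0,\tau)=\int_0^\tau\frac{k_2^2}{k_1}\,ds-g_1\le0,
$$

which is (12). The ratio $S_\tau(a_1)S_\tau(2a_2-a_1)/S_\tau(a_2)^2$ tends to one as $\tau\to0$. It equals one if $a_1=a_2$, and otherwise exceeds one by the Cauchy–Schwarz inequality. This proves **P1**.

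The Cauchy–Schwarz inequality with weight $e^{-cs}$ gives

$$
R(\theta,\tau)^2\le\max_i\,g_i^2\,\frac{S_\tau(c)\,S_\tau(2a_i-c)}{S_\tau(a_i)^2}.
$$

By (11), the logarithm of the fraction is at most $(a_i-c)^2\tau^2/12$. This proves **P2**. ∎

### C. Transient saliency and external reactance

In this subsection $x_d'$ and $x_q'$ may differ, and the relay acts directly on $Z$. The mho zone $(X_1,X_2)$ is the set $|1+jx_0/Z|\le r_0$, where

$$
x_0:=\frac{2X_1X_2}{X_1+X_2},\qquad r_0:=\frac{X_2-X_1}{X_2+X_1}.
$$

Put $\beta_1:=x_0/x_d'$, $\beta_2:=x_0/x_q'$ and $\alpha_i:=1-\beta_i$. By (2), the impedance is in the zone exactly when

$$
|w|\le r_0y_2,\qquad w_i:=\alpha_iv_i+\beta_iz_i.\tag{13}
$$

Let $R_0(\theta)$ be $R(\theta,\tau)$ with $g_i$ replaced by $\beta_ig_i$, and define

$$
F(\theta):=\sqrt{(1-\theta)\alpha_1^2+\theta\alpha_2^2},\qquad 
\rho_0:=\max_{0\le\theta\le1}\big[F(\theta)+\kappa R_0(\theta)\big].
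$$

**Proposition 4.** Under Assumption 1, the mho relay with delay $\tau>0$ is dependable if $r_0>\rho_0$. If $r_0<\rho_0$, it never trips on some smooth $\tau$-periodic admissible solution.

*Proof.* Let $\theta^*$ be a maximizer, and let $N_\theta(s)>0$ be the integrand of $R_0(\theta)$. Define

$$
\ell_i^2:=R_0(\theta^*)\int_0^\tau\frac{\beta_i^2k_i^2}{N_{\theta^*}}\,ds,\qquad 
E(\theta):=\sqrt{(1-\theta)\ell_1^2+\theta\ell_2^2}.
$$

Then $E(\theta)^2=R_0(\theta^*)\int_0^\tau N_\theta^2/N_{\theta^*}\,ds$. The Cauchy–Schwarz inequality gives $R_0\le E$, and the two functions have the same value and derivative at $\theta^*$. Hence

$$
F(\theta)+\kappa E(\theta)\le\rho_0+o(|\theta-\theta^*|),
$$

with equality to $\rho_0$ at $\theta^*$. The left side is concave, so $F+\kappa E\le\rho_0$ on $[0,1]$.

The variables $\hat z_i:=\beta_iz_i/\ell_i$ satisfy (4) with gains $\beta_ig_i/\ell_i$. By homogeneity, $R_0\le E$ says that

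$$
\int_0^\tau\big|(\xi_1\beta_1k_1,\xi_2\beta_2k_2)\big|\,ds\le|(\xi_1\ell_1,\xi_2\ell_2)|\qquad\text{for all }\xi\in\mathbb R^2 .
$$

The number (7) for the system $\hat z$, with $T=\tau$, is therefore at most one.

Suppose $\mu:=r_0/\rho_0>1$. Lemma 2 gives an interval of length $\tau$ on which $|\hat z|\le\mu V_+$. On it, for every unit vector $\eta$,

$$
\frac{\eta\cdot w}{y_2}\le F(\eta_2^2)+\mu\kappa E(\eta_2^2)\le r_0 .
$$

Thus (13) holds throughout the interval, and the relay trips.

Conversely, take a unit vector $\eta$ with $\eta_2^2=\theta^*$. By **C1**, some input with $|v|\equiv V_+$ gives $\sum_i\eta_i\beta_im_i=V_+R_0(\theta^*)$. Approximate it as in Lemma 3, with $y_2(0)=V_-$ and with $\vartheta(0)$ chosen so that $\sum_i\eta_i\alpha_iv_i(0)=V_-F(\theta^*)$. Then $\eta\cdot w(0)/y_2(0)\to\rho_0$. If $r_0<\rho_0$, a close enough approximation violates (13) at every multiple of $\tau$. ∎

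**Remark 5.** The voltage band may instead be imposed on the phasor $\mathbf V-j x_e\mathbf I$ behind an external reactance $x_e\ge0$. In terms of this phasor, (1) and (2) keep their form with $x_e$ added to each machine reactance, and the impedance becomes $Z-jx_e$. Proposition 4 therefore applies after adding $x_e$ to $x_d,x_q,x_d',x_q',X_1$ and $X_2$. An infinite bus behind $x_e$ is the case $\kappa=1$.

### D. Bounded slip

The motions of Lemma 3 may be very fast. We now show that a cost remains when they are slow. Let

$$
K_i(\omega):=\alpha_i+\frac{\beta_ig_ia_i}{a_i+j\omega}
$$

be the frequency response from $v_i$ to $w_i$.

**Lemma 4.** Allow $x_d'\neq x_q'$, and assume $\alpha_1,\alpha_2\ge0$. Let $y_2\equiv V$ and $\vartheta=\vartheta_0+\arcsin(\epsilon\sin\omega t)$, where $0<\epsilon<1$, $\omega>0$ and $0\le\vartheta_0\le\pi/2$. Then $|\dot\vartheta|\le\epsilon\omega$. At least once per period, the periodic solution of (4) satisfies

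$$
\begin{aligned}
\frac{w_1\cos\vartheta_0+w_2\sin\vartheta_0}{V}\ge{}&\big(K_1(0)\cos^2\vartheta_0+K_2(0)\sin^2\vartheta_0\big)\sqrt{1-\epsilon^2}\\
&+\frac{\epsilon\sin2\vartheta_0}{2}\,|K_2(\omega)-K_1(\omega)|.
\end{aligned}\tag{14}
$$

*Proof.* The slip bound follows by differentiation. Put $e:=\vartheta-\vartheta_0$, and let $K_i[\cdot]$ denote the periodic response. The left side of (14) equals

$$
(\cos^2\vartheta_0\,K_1+\sin^2\vartheta_0\,K_2)[\cos e]+\sin\vartheta_0\cos\vartheta_0\,(K_2-K_1)[\epsilon\sin\omega t].
$$

The first filter has a nonnegative impulse response, and $\cos e\ge\sqrt{1-\epsilon^2}$. The second term is a sinusoid with the stated amplitude. ∎

**Proposition 5.** Let $x_d'=x_q'$ and $\tau>0$. Consider admissible solutions with constant $y_2$ and $\sigma$-Lipschitz $\vartheta$, and put $\Lambda:=\sigma|a_2-a_1|\tau^2$.

**P1** If $r>g_1(1+\Lambda/24)$, the relay trips on all of them.

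**P2** Suppose that $x_q=x_d$, $\tau\max_ia_i\le2\pi$ and $0<\sigma\le|a_2-a_1|/8$. If $r<g_1(1+\Lambda/(32\pi^2))$, the relay with zone $\{|\zeta|\le r\}$ never trips on one of them.

*Proof.* Write $y_2\equiv V$, and consider a window of length $T\le\tau$. The function $q(s):=\sin^2\vartheta(t_0+T-s)$ is $\sigma$-Lipschitz. Let $\mathbb E_a$ be the mean under the density proportional to $e^{-as}$ on $[0,T]$. Jensen's inequality gives

$$
|m|^2\le g_1^2V^2\big(1+\mathbb E_{a_2}q-\mathbb E_{a_1}q\big).
$$

Now $\partial_a\mathbb E_aq=-\mathrm{Cov}_a(s,q)$. With an independent copy $s'$ of $s$, and by (11),

$$
|\mathrm{Cov}_a(s,q)|=\tfrac12\big|\mathbb E_a\,(s-s')(q(s)-q(s'))\big|\le\sigma\,\mathrm{Var}_a\le\sigma\tau^2/12 .
$$

Hence $|m|\le g_1V\sqrt{1+\Lambda/12}\le g_1V(1+\Lambda/24)$. Lemma 2, with this bound as $M$ and with $L=rV$, proves **P1**.

For **P2**, apply Lemma 4 with $x_0=x'$, so that $w=z$. Take $\vartheta_0=\pi/4$, $\omega=2\pi/\tau$ and $\epsilon=\sigma/\omega\le1/8$. Since $a_i\le\omega$,

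$$
|K_2(\omega)-K_1(\omega)|=\frac{g_1\omega|a_2-a_1|}{\sqrt{(a_1^2+\omega^2)(a_2^2+\omega^2)}}\ge\frac{g_1|a_2-a_1|}{2\omega}.
$$

Therefore, once every $\tau$ seconds,

$$
|\zeta|\ge g_1\Big(1-\frac{\sigma^2}{\omega^2}+\frac{\sigma|a_2-a_1|}{4\omega^2}\Big)\ge g_1\Big(1+\frac{\Lambda}{32\pi^2}\Big)>r. \qquad∎
$$

## VI. Numerical Example

We take the two-area generator data of [14]: $x_d=1.8$, $x_q=1.7$, $x_d'=0.3$, $T_{d0}'=8$ s and $T_{q0}'=0.4$ s. The terminal voltage magnitude is constant, so $\kappa=1$. All numbers below are evaluations of the preceding formulas; no simulation is involved.

### A. Critical radius

With $x_q'=x_d'$ we have $a_1=3/4$, $a_2=85/6$, $g_1=5/6$ and $g_2=14/17$. The customary zone has $X_1=0.15$, $X_2=1.95$ and $r=11/13\approx0.846$.

| Delay | Critical radius | Consequence |
|---|---|---|
| $0<\tau\le0.04$ s | $\rho=5/6$ | same threshold as the third order model |
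| $0.1$ s | $\rho<0.845$ | the customary zone is dependable |
| $0.5$ s | $\rho>0.95$ | a dependable mho zone needs $X_2>6$ |
| $1$ s | $\rho>1.01$ | no mho zone is dependable |

The first row follows from (12) and monotonicity. The second follows from **P2** of Proposition 3 with $c=6.5$.

For the last two rows, split $[0,\tau]$ at $0.1$ and $0.2$ into three intervals $J$. The triangle inequality gives

$$
R(\tfrac12,\tau)\ge\frac1{\sqrt2}\sum_J\Big|\Big(\int_Jk_1,\int_Jk_2\Big)\Big|.
$$

For $\tau=0.5$ the three vectors are approximately $(0.193,0.624)$, $(0.179,0.151)$ and $(0.462,0.048)$, and the bound is $0.956$. For $\tau=1$ they are $(0.114,0.624)$, $(0.106,0.151)$ and $(0.613,0.048)$, and the bound is $1.014$.

### B. A small oscillation that blocks the relay

Consider the customary zone with $\tau=0.5$ s. Then $x_0=39/140$ and $r_0=6/7<0.858$. In Lemma 4 take $\vartheta_0=30^\circ$, $\epsilon=0.1$ and $\omega=4\pi$. This is a 2 Hz oscillation of amplitude $5.7^\circ$.

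We find $K_1(0)\approx0.8452$ and $K_2(0)\approx0.8361$. The value of $|K_2(\omega)-K_1(\omega)|$ is about $0.540$ for $x_q'=0.3$, and about $0.524$ for the value $x_q'=0.55$ given in [14]. In both cases $\alpha_i\ge0$ and the right side of (14) exceeds $0.861$. The impedance therefore leaves the zone at least once every half second, and the relay never trips.

The same holds when the fault occurs on a healthy machine. Suppose that the machine is in this periodic regime with a constant field voltage $u_2^0>0$, and that the field is lost at $t=0$. Then $z_1$ exceeds the unexcited periodic solution by $(c_1u_2^0/a_1)e^{-a_1t}$, which only increases the left side of (14). The oscillation itself must be sustained by the grid or the prime mover, as in Remark 2.

## VII. Conclusion and Future Research

For the fourth order model under Assumption 1, we have found the exact threshold that separates dependable from undependable delayed loss-of-field relays. It is determined by periodic motions whose period equals the delay. These motions exploit the exchange of flux between the two axes, which is the direction that a PMU cannot see at a single instant. The cost comes from resetting the timer: by Proposition 1, without transient saliency a timer that accumulates the time spent in the zone needs only $r>g_1$, whatever the delay and the voltage band.

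Several questions remain open. Under a slip bound we have determined the margin only up to a constant factor, and only in the regime of Proposition 5. The proof of (10) uses the fact that there are exactly two flux states, so models with more damper windings need another argument. It would also be useful to find the threshold for relays with a drop-out delay, and to combine it with guarantees against false trips.
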